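# Unlabeled Data and Independent Mechanisms in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when unlabeled data improve prediction. Schölkopf et al. (2012) hypothesized that this depends on causal structure: unlabeled data should be useless for predicting an effect from its cause, and useful in anticausal or confounded problems. We settle this hypothesis for high-dimensional linear Gaussian models with unknown covariance. We first derive the exact limiting risk of the best rotation-invariant learner, for any proportional numbers of labeled and unlabeled samples and any alignment between signal and covariance. We then prove a dichotomy. If the regression vector has generic orientation, the standard linear form of independent mechanisms, the limiting risk does not depend on the amount of unlabeled data. In every other case it is strictly decreasing in that amount. Consequently, unlabeled data never help in the causal model, and they help under dense confounding unless the limiting covariance is isotropic. In the anticausal model they help except on one explicit one-parameter family of noise spectra, where the hypothesis fails.

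## 1 Introduction

In semi-supervised regression, a learner receives $n$ labeled pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ and $m$ unlabeled inputs, and must predict the label of a new input. The unlabeled inputs only carry information about $p(x)$. Their value therefore depends on how $p(x)$ is related to $p(y|x)$.

Schölkopf et al. (2012) proposed a causal account of this relation. If $x$ causes $y$, the principle of independent causal mechanisms says that $p(x)$ contains no information about $p(y|x)$. If $y$ causes $x$, or if both have a hidden common cause, this independence is typically lost. They hypothesized that semi-supervised learning can help in the latter cases but not in the former, and supported this with a meta-analysis of benchmarks. We consider linear Gaussian models in which $n$, $m$ and $d$ grow proportionally, and ask whether unlabeled data help *exactly* when independence fails.

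### 1.1 Motivation and Related Work

**Causal structure and semi-supervised learning.** One direction of the hypothesis has a classical Bayesian form: unlabeled data are useless if the parameters of $p(x)$ and $p(y|x)$ are independent under the prior (Seeger, 2000). The other direction is known in special cases. Janzing and Schölkopf (2015) prove a benefit for interpolating a monotone deterministic relation between scalars. Wu et al. (2024) treat unconfounded parametric models of fixed dimension with a discrete cause, where the relevant parameters can be learned from unlabeled data. This does not cover Gaussian regression, in which the input distribution need not determine the regression vector.

**Optimal prediction in high dimensions.** Lelarge and Miolane (2019) compute the semi-supervised Bayes risk of an isotropic two-component Gaussian mixture. For regression, Yuval and Rosset (2020) analyze particular semi-supervised estimators. Without unlabeled data, the risk of optimally tuned ridge regression under an isotropic prior is known (Dobriban and Wager, 2018). More recently, optimal spectral filters have been found for spiked covariances (Lecoiu et al., 2026) and learned for general ones (Lu et al., 2026). These results do not determine the best use of unlabeled data under a general covariance.

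**Is dependence between mechanisms enough?** Information about $p(y|x)$ need not reduce the risk by a non-vanishing amount. Moreover, the labeled inputs already provide a sample from $p(x)$. To prove that further inputs help, one needs a sharp lower bound for every learner that lacks them, together with a learner that beats this bound. We provide both.

### 1.2 Our Contributions

- **The optimal semi-supervised risk (Section 3).** We show that the limiting optimal risk solves one scalar equation. A single learner attains it without knowing any model parameter.
- **A dichotomy (Section 4).** The limiting risk is constant in the amount of unlabeled data under generic orientation, and strictly decreasing otherwise. There is no threshold below which unlabeled data are useless, and no finite proportion at which their benefit ends.
- **The causal hypothesis (Section 5).** We determine exactly when unlabeled data help in the standard causal, confounded and anticausal linear models, including all exceptions.

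## 2 Problem Setup

We consider the observational model
$$x\sim\mathcal N(0,\Sigma),\qquad y=x^T\beta+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1),$$
with $\varepsilon$ independent of $x$. A *learner* $f$ is any measurable, possibly randomized, function of the labeled sample, the unlabeled sample and the test input. Its risk is $\operatorname{Risk}(f;\Sigma,\beta)=\mathbb E(f-y)^2$, where $y$ is the test label.

At a single distribution, a learner could simply store $\beta$. We exclude this by hiding the coordinate system and nothing else. The *optimal risk* is
$$R_d(n,m)=\inf_f\ \sup_{O\in O(d)}\operatorname{Risk}(f;O\Sigma O^T,O\beta).$$
The learner may thus know $\sigma$, the spectrum of $\Sigma$, and the coordinates of $\beta$ in the eigenbasis of $\Sigma$.

Let $N=n+m+1$. Collect all inputs in $X\in\mathbb R^{N\times d}$, with the labeled inputs first and the test input in row $n+1$. Let $Y\in\mathbb R^N$ contain all labels, observed or not, and put $A=XX^T/d$. A learner is *invariant* if its output does not change when one orthogonal matrix is applied to all inputs. The following is proven in Appendix A.

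**Proposition 1 (Optimal Risk).** *$R_d(n,m)$ is the smallest risk of an invariant learner at $(\Sigma,\beta)$, and*
$$R_d(n,m)=\mathbb E\operatorname{Var}(y_{n+1}\mid y_1,\dots,y_n,A).$$

### 2.1 Generic Orientation

Let $(t_a,e_a)_{a\le d}$ be the eigenpairs of $\Sigma$, and define
$$H_d=\frac1d\sum_a\delta_{t_a},\qquad G_d=\sum_a(e_a^T\beta)^2\delta_{t_a}.$$

**Assumption A.** The eigenvalues of $\Sigma$ lie in a fixed interval $[t_-,t_+]\subset(0,\infty)$. As $d\to\infty$, we have $H_d\to H$ and $G_d\to G$ weakly, and the noise level converges to a positive limit, also written $\sigma$. Finally, $n/d\to\alpha>0$ and $N/d\to s\in[\alpha,\infty)$.

The value $s=\alpha$ corresponds to supervised learning. We do not require $G$ to have a density with respect to $H$, so spiked models are included.

Following Janzing and Schölkopf (2017), we say that $\beta$ has *generic orientation* if $G=bH$ for some $b\ge0$. This is their formalization of independent mechanisms: the regression vector favors no part of the input spectrum.

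## 3 Optimal Risk of Semi-Supervised Regression

### 3.1 Precise Asymptotics

We use the following facts (Silverstein and Bai, 1995; Silverstein and Choi, 1995). The measure $\rho^d=d^{-1}\sum_{i\le N}\delta_{\lambda_i(A)}$ converges weakly in probability to a compactly supported measure $\rho_s$ of mass $s$. For $z$ in the upper half-plane $\mathbb C^+$, its Stieltjes transform $g_s(z)=\int(\lambda-z)^{-1}\rho_s(d\lambda)$ is the unique solution $g\in\mathbb C^+$ of
$$z=-\frac sg+\int\frac{t}{1+tg}\,H(dt).\tag{1}$$
The function $g_s$ extends continuously to $\mathbb R\setminus\{0\}$. The measure $\rho_s$ consists of an atom $(s-1)_+$ at zero and the density $\operatorname{Im}g_s/\pi$ on the open set $B_s=\{\lambda>0:\operatorname{Im}g_s(\lambda)>0\}$.

Define the *label spectrum* by $k_s(0)=\sigma^2$ and
$$k_s(\lambda)=\sigma^2+\int\frac{t}{|1+tg_s(\lambda)|^2}\,G(dt),\qquad\lambda\in B_s.\tag{2}$$

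**Theorem 2 (Limiting Optimal Risk).** *Under Assumption A, $R_d(n,m)\to r(\alpha,s)$, where $r(\alpha,s)$ is the unique positive solution $r$ of*
$$\int\frac{r}{\alpha k_s(\lambda)+(s-\alpha)r}\,\rho_s(d\lambda)=1.\tag{3}$$
*Moreover, there is one invariant learner, using no model parameters, whose risk converges to $r(\alpha,s)$ for every sequence satisfying Assumption A.*

The left side of (3) increases strictly in $r$ from $0$ to a limit larger than $1$, so the solution exists and is unique. The theorem is proven in Appendices A–C.

### 3.2 Basic Behavior of the Optimal Risk

**The optimal learner.** The value $k_s(\lambda)$ is the variance of $Y$ along eigenvectors of $A$ with eigenvalue near $\lambda$. The optimal learner performs Gaussian process regression with covariance $q(A)$, where $q$ approximates $k_s$. If $q$ is affine, this is ridge regression and the unlabeled inputs drop out. Otherwise, they can change the covariance assigned to two labeled points.

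**Why nonlinear learners cannot do better.** Given the sample eigenvalues, the law of the sample eigenvectors is nearly invariant under rotations that mix neighboring eigenvectors. This forces the entropy of $Y$ given $A$ to be as large as that of a Gaussian vector with spectrum $k_s$, to leading order. A better predictor would contradict the chain rule for entropy.

## 4 The Value of Unlabeled Data

The function $r(\alpha,\cdot)$ cannot increase, since a learner may discard data. Our main result, proven in Appendix D, identifies when it decreases.

**Theorem 3 (Unlabeled Data Help Exactly When Orientation Is Not Generic).** *Fix $\alpha>0$.*

1. *If $G=bH$, then $r(\alpha,s)$ does not depend on $s$. It equals $\alpha b/g_\alpha(-\sigma^2/b)$ for $b>0$, and $\sigma^2$ for $b=0$.*
2. *Otherwise, $s\mapsto r(\alpha,s)$ is strictly decreasing on $[\alpha,\infty)$.*

The value in the first case is the optimal ridge risk of Dobriban and Wager (2018). In the second case, for every $\epsilon>0$, a learner with $\epsilon d$ additional unlabeled inputs beats all invariant learners without them by a non-vanishing margin. The criterion involves neither the noise level nor the number of labels.

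## 5 Causal, Confounded and Anticausal Models

Let $\Psi$ have spectrum in a fixed compact subset of $(0,\infty)$ and limiting spectral distribution $H$. We express independence of mechanisms by drawing the parameter vectors $\beta_0,\omega,a$ below independently and uniformly from spheres of fixed radii. All noise variables are independent centered Gaussians. The variance of $\varepsilon_0$ is fixed, and is positive in the first two models.

- **Causal model.** $x\sim\mathcal N(0,\Psi)$ and $y=x^T\beta_0+\varepsilon_0$.
- **Dense confounding** (Janzing and Schölkopf, 2018). $Z\sim\mathcal N(0,I_l)$, $x=LZ$ and $y=x^T\beta_0+Z^T\omega+\varepsilon_0$. Here $LL^T=\Psi$, $\omega\neq0$ and $d/l\to\kappa\in(0,1]$.
- **Scalar confounding** (Janzing and Schölkopf, 2017). $Z\sim\mathcal N(0,1)$, $x=aZ+\xi$ and $y=x^T\beta_0+cZ+\varepsilon_0$. Here $\xi\sim\mathcal N(0,\Psi)$, $c\ne0$ and $\|a\|^2=\theta>0$. The **anticausal model** is the special case $y=Z$.

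Each model satisfies Assumption A almost surely. We say that *unlabeled data help* if the second case of Theorem 3 holds. For $\vartheta>0$, define the probability measure
$$H_\vartheta(dt)=\frac{(1+t)\sqrt{\big(2\vartheta t-(t-1)^2\big)_+}}{2\pi\vartheta t^2}\,dt.$$

**Theorem 4 (The Causal Hypothesis and Its Exceptions).**

1. *In the causal model, unlabeled data do not help.*
2. *Under dense confounding, they help if and only if $H$ is not a point mass.*
3. *In the anticausal model and under scalar confounding, they fail to help if and only if, for some $\vartheta>0$, $H$ is the image of $H_\vartheta$ under $t\mapsto\theta t/\vartheta$.*

The proof is in Appendix E. In the third case, the exceptional spectra make an anticausal or confounded regression vector generically oriented. They have to be matched exactly to the strength $\theta$.

**An example.** In the anticausal model with $\Psi=I$, equation (3) becomes
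$$\frac1r=1+\frac{\theta^2Q}{1+\theta Q},\qquad Q=\alpha+(s-\alpha)(1-r).\tag{4}$$
Each unlabeled input counts as a fraction $1-r$ of a labeled pair. This is the Gaussian-label analogue of the fixed point of Lelarge and Miolane (2019). For small $\alpha$, the supervised risk is close to the null risk $1$. For every $\alpha>0$, the risk tends to the noise floor $1/(1+\theta)$ as $s\to\infty$.

## 6 Discussion

Generic orientation was introduced as a postulate for detecting confounding. Theorem 3 gives it an operational meaning: it is necessary and sufficient for unlabeled data to have no asymptotic value.

The original hypothesis is informal and concerns arbitrary distributions. Our resolution covers linear Gaussian models, proportional sample sizes, and learners with no preferred basis. It does not address gains that vanish with the dimension, or gains from structure such as sparsity. Whether a similar dichotomy holds for nonlinear mechanisms remains open.

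## Appendix A. Proof of Proposition 1 and Spectral Limits

**Proof of Proposition 1.** Invariant learners are functions of $(A,y_1,\dots,y_n)$, and the law of $(A,Y)$ does not depend on $O$. The conditional mean of $y_{n+1}$ given these variables is therefore the best invariant learner, and its risk is constant in $O$. It is also the Bayes rule for Haar distributed $O$, since that prior is invariant. A Bayes rule with constant risk is minimax. ∎

Let $(\lambda_i,u_i)$ be the eigenpairs of $A$. Define
$$M^d=\frac1d\sum_i(u_i^TY)^2\delta_{\lambda_i},\qquad\bar M^d=\mathbb E[M^d\mid X],\qquad F(g)=\sigma^2g+\int\frac{tg}{1+tg}\,G(dt).$$
The next lemma combines a deterministic equivalent (Rubio and Mestre, 2011) with a weak local law (Knowles and Yin, 2017). We give the standard argument because we make no regularity assumption on $H$.

**Lemma 5 (Spectral Limits).**

*(a) $M^d$ converges weakly in probability to the finite measure $M_s$ with Stieltjes transform $F\circ g_s$. Its Lebesgue decomposition with respect to $\rho_s$ is $M_s=k_s\rho_s+M_s^\perp$.*

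*(b) For $\lambda\in B_s$, the Stieltjes transforms of $\rho^d$ and $\bar M^d$ at $\lambda+id^{-3/4}$ converge in probability to $g_s(\lambda)$ and $F(g_s(\lambda))$.*

**Proof.** In the eigenbasis of $\Sigma$,
$$A=\frac1d\sum_{a=0}^dt_a\xi_a\xi_a^T,\qquad Y=\sum_{a=0}^dc_a\xi_a,$$
where the $\xi_a\sim\mathcal N(0,I_N)$ are independent, $t_0=0$, $c_0=\sigma$ and $c_a=\sqrt{t_a}\,e_a^T\beta$. Let $Q=(A-z)^{-1}$ and $g^d=\operatorname{tr}Q/d$. Superscripts on $Q$ indicate terms removed from $A$. For $a\ne b$, put
$$\gamma_a=\xi_a^TQ^{(a)}\xi_a/d,\qquad\gamma_b^{(a)}=\xi_b^TQ^{(ab)}\xi_b/d,\qquad\gamma_{ab}=\xi_a^TQ^{(ab)}\xi_b/d.$$
Writing $T_{ab}=\xi_a^TQ\xi_b/d$, the Sherman–Morrison formula and $AQ=I+zQ$ give
$$T_{aa}=\frac{\gamma_a}{1+t_a\gamma_a},\qquad T_{ab}=\frac{\gamma_{ab}}{(1+t_a\gamma_a)(1+t_b\gamma_b^{(a)})},\qquad\frac Nd+zg^d=\frac1d\sum_at_aT_{aa}.$$

Let $z=\lambda+i\eta$, with $\eta$ on a grid of mesh $d^{-3}$ in $[d^{-3/4},1]$ starting at $d^{-3/4}$. Removing one term changes $\operatorname{tr}Q$ by at most $1/\eta$, and $\|Q\|_F^2=\operatorname{Im}\operatorname{tr}Q/\eta$. Since $d\eta\ge d^{1/4}$, the Hanson–Wright inequality and a union bound show that, with probability tending to one,
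$$|\gamma_a-g^d|+|\gamma_b^{(a)}-g^d|+|\gamma_{ab}|\le d^{-1/10}(1+|g^d|)$$
for all $a\ne b$ and all grid points. Define $E_z(g)=s+zg-\int\frac{tg}{1+tg}H(dt)$. On this event, uniformly over the grid points at which $g^d$ lies in a given compact subset of $\mathbb C^+$,
$$E_z(g^d)=o(1),\qquad\max_a\Big|T_{aa}-\frac{g^d}{1+t_ag^d}\Big|+\max_{a\ne b}|T_{ab}|=o(1).\tag{5}$$

Fix $\lambda\in B_s$. The analytic function $E_\lambda$ vanishes at $g_s(\lambda)$ and is not identically zero. Take an arbitrarily small closed disc $D\subset\mathbb C^+$ centered there that contains no other zero, and let $D'$ be the open concentric disc of half the radius. Choose $\eta_0>0$ so that $g_s(\lambda+i\eta_0)\in D'$ and $|E_{\lambda+i\eta}|$ is bounded away from zero on $D\setminus D'$ for $\eta\le\eta_0$.

With probability tending to one, $g^d(\lambda+i\eta_0)\in D'$. As $\eta$ decreases along the grid, $g^d$ moves by $O(d^{-3/2})$ per step, and by (5) it cannot enter $D\setminus D'$. Hence $g^d(\lambda+id^{-3/4})\to g_s(\lambda)$ in probability.

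The Stieltjes transforms of $M^d$ and $\bar M^d$ are
$$\sum_{a,b\ge0}c_ac_bT_{ab}\qquad\text{and}\qquad\sigma^2g^d+\sum_{a,b\ge1}c_ac_bT_{ab}.$$
Multiplying the $\xi_a$ by independent random signs preserves their joint law and leaves $A$ unchanged. Over these signs, each off-diagonal sum has second moment at most $2(\sum_ac_a^2)^2\max_{a\ne b}|T_{ab}|^2$. It therefore vanishes in probability. By (5), the remaining terms converge to $F(g_s(\lambda))$, which proves (b).

The same computation at fixed $z\in\mathbb C^+$ proves the convergence in (a), because $\|A\|$ and $\|Y\|^2/d$ are bounded with probability tending to one. By Stieltjes inversion, the density of $M_s$ on $B_s$ is $\operatorname{Im}F(g_s)/\pi=k_s\operatorname{Im}g_s/\pi$. If $s>1$, then $|g_s(i\eta)|\to\infty$ as $\eta\downarrow0$, so $F(g_s(i\eta))=\sigma^2g_s(i\eta)+O(1)$. Thus $M_s(\{0\})=\sigma^2\rho_s(\{0\})$. ∎

**Lemma 6 (Properties of $r$).** *The function $r(\cdot,s)$ is continuous on $(0,s)$ and satisfies $\sigma^2\le r\le s^{-1}\int k_s\,d\rho_s$. Moreover,*
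$$\int_0^s\log r(\alpha,s)\,d\alpha=\int\log k_s\,d\rho_s,\qquad\lim_{s\downarrow\alpha}r(\alpha,s)=r(\alpha,\alpha).$$

The integral identity is a form of one in Haagerup and Möller (2013).

**Proof.** The bounds follow from (3), using $k_s\ge\sigma^2$ and Jensen's inequality. The implicit function theorem shows that $r$ is $C^1$ in $\alpha\in(0,s)$. With $D=\alpha k_s+(s-\alpha)r$, equation (3) gives $\int (r/D)\,d\rho_s=\int (k_s/D)\,d\rho_s=1$. Hence
$$\Phi(\alpha)=\int\log(D/s)\,d\rho_s-(s-\alpha)\log r$$
has derivative $\log r$. Its limits at $0$ and $s$ are $0$ and $\int\log k_s\,d\rho_s$.

For the last claim, fix $\lambda\in B_\alpha$. By Hurwitz's theorem, for $s$ near $\alpha$, equation (1) at $z=\lambda$ has a solution $g'\in\mathbb C^+$ that tends to $g_\alpha(\lambda)$ as $s\to\alpha$. The right side of (1) is an open map in $g$, so the points $\lambda+i\eta$ have preimages that tend to $g'$ as $\eta\downarrow0$. By uniqueness these preimages are $g_s(\lambda+i\eta)$, and so $g'=g_s(\lambda)$.

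It follows that $k_s\to k_\alpha$ on $B_\alpha$ and, by Scheffé's lemma, that $\rho_s\to\rho_\alpha$ in total variation. The integrand in (3) is at most $r/(\alpha\sigma^2)$. The left side of (3) therefore converges for each $r$, and strict monotonicity gives convergence of the solutions. ∎

## Appendix B. Proof of the Upper Bound in Theorem 2

We use the following standard fact. Let $K$ be an orthogonally invariant random $N\times N$ matrix with spectrum in a fixed compact subset of $(0,\infty)$, whose spectral distribution converges in probability to $\mu$. Let $K_{[n]}$ be its upper-left $n\times n$ block, with $n/N\to p\in(0,1]$. Then, in probability,
$$\frac1n\operatorname{tr}K_{[n]}^{-1}\to\frac1r,\qquad\text{where}\quad\int\frac{r}{px+(1-p)r}\,\mu(dx)=1.\tag{6}$$
Indeed, asymptotic freeness (Collins and Śniady, 2006) shows that the limiting law of the block has $S$-transform $S_\mu(p\,\cdot)$ (Nica and Speicher, 2006). The mean of $1/x$ under this law is $S_\mu(-p)$, which is (6).

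For a positive step function $q$, put $K=q(A)$ and define the invariant learner
$$f_q=K_{n+1,[n]}K_{[n]}^{-1}(y_1,\dots,y_n)^T.$$
Let $r[q]$ solve (3) with $q$ in place of $k_s$.

**Lemma 7 (Risk of Spectral Learners).** *Let $q=q_j$ on the cells $E_1,\dots,E_J$ of a partition of $\mathbb R$ whose boundaries are null for $\rho_s+M_s$. If $M_s(E_j)\le q_j\rho_s(E_j)$ for all $j$, then $\limsup\operatorname{Risk}(f_q)\le r[q]$.*

**Proof.** With $P=K_{[n+1]}^{-1}$, the prediction error is $(PY_{[n+1]})_{n+1}/P_{n+1,n+1}$. The pair $(A,Y)$ has the same law as $(UAU^T,UY)$ for an independent Haar matrix $U\in O(N)$.

Average the squared error over $U$, with $(A,Y)$ fixed. The result is a nonnegative quadratic form in $Y$ that is invariant under orthogonal maps within the range of each $\Pi_j=\mathbf 1_{E_j}(A)$. It therefore equals $\sum_jw_j\|\Pi_jY\|^2/d$, where the $w_j\ge0$ depend only on $A$. Exchangeability of the first $n+1$ coordinates bounds the form by $(\max q/\min q)^2\|Y\|^2/(n+1)$, so the $w_j$ are bounded. Thus
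$$\operatorname{Risk}(f_q)=\mathbb E\sum_jw_jM^d(E_j)\le\mathbb E\sum_jw_jq_j\rho^d(E_j)+o(1).$$
Here we used Lemma 5(a) and the uniform integrability of $\|Y\|^2/d$.

The last expectation is the risk that $f_q$ would have if $Y\mid A\sim\mathcal N(0,K)$, namely $\mathbb E[1/P_{n+1,n+1}]$. Since $P$ is orthogonally invariant with bounded spectrum, $P_{n+1,n+1}-\operatorname{tr}P/(n+1)\to0$ in probability. By (6), the expectation converges to $r[q]$. ∎

**Approximating the label spectrum.** Shift the dyadic grid by a uniform random number in $[0,1]$. Almost surely, no grid point is an atom of $\rho_s+M_s$. At level $\ell$, merge all $\rho_s$-null cells with a cell of smallest positive $\rho_s$-mass. This leaves finitely many cells. On each cell $E$, let $q$ be a rational number that exceeds $M_s(E)/\rho_s(E)$ by at most $2^{-\ell}$.

The $\rho_s$-mass of the merged cell tends to zero as $\ell\to\infty$, because $\rho_s$ has a continuous part. By martingale differentiation of measures, $q\to k_s$ in $\rho_s$-measure. Also $q\ge\sigma^2$. Bounded convergence in (3) gives $r[q]\to r(\alpha,s)$, and therefore
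$$\limsup R_d(n,m)\le r(\alpha,s).\tag{7}$$

**A learner without model parameters.** Enumerate all step functions with positive rational values and finitely many breakpoints on the shifted grid, starting with $q\equiv1$. Hold out $\lceil\sqrt n\rceil$ labeled pairs. Build the first $\lceil\log n\rceil$ learners $f_q$ from the remaining data, and clip their predictions to $[-\log n,\log n]$. Select the one with the smallest held-out error, treating each held-out input as a separate test input.

Given the remaining data, the held-out losses of each learner are independent, with second moments $O(\log^4n)$. Selection thus costs $O(n^{-1/4}\log^3n)$ in expectation. Clipping increases the absolute error by at most $(|y|-\log n)_+$, and holding out changes neither $\alpha$ nor $s$. For almost every shift, the limit superior of the risk is therefore at most $r(\alpha,s)$. The candidate $q\equiv1$ bounds the risk uniformly, so the same holds after averaging over the shift.

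## Appendix C. Proof of the Lower Bound in Theorem 2

Write $h$ for differential entropy.

**Proposition 8 (Entropy of the Labels).**
$$\liminf\frac2d\,h(Y\mid A)\ge\int\log(2\pi e\,k_s)\,d\rho_s.$$

**Proof.** Write $X=\sum_{i\le\min(N,d)}\sqrt{d\lambda_i}\,u_iv_i^T$, and let $\Lambda$ denote the eigenvalues. Choose signs and complete the $u_i$ to a basis at random. Then $U=(u_i)_{i\le N}$ is Haar distributed and independent of $\Lambda$ and $V=(v_i)$. Comparing with a standard Gaussian matrix shows that, given $\Lambda$, the frame $V$ has density
$$p(V)\propto\exp\Big(-\frac d2\sum_i\lambda_i\Theta_{ii}\Big),\qquad\Theta_{ij}=v_i^T\Sigma^{-1}v_j,$$
with respect to the uniform measure on orthonormal frames. The coordinates of $\tilde Y=U^TY$ are
$$\tilde Y_i=\sqrt{d\lambda_i}\,w_i+\sigma\tilde\varepsilon_i,\qquad w_i=v_i^T\beta,$$
with independent standard Gaussian noise, and with $w_i=0$ for $i>d$. We have $h(Y\mid A)\ge h(Y\mid U,\Lambda)=h(\tilde Y\mid\Lambda)$.

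Partition $\mathbb R$ into intervals $I_b$ of length $\ell=d^{-2/3}$, using an independent uniform offset. Block $b$ consists of the $d_b$ indices with $\lambda_i\in I_b$. Fix $\delta\in(0,1)$, and call a block *good* if $I_b\subset[\delta,1/\delta]$ and $d^{1/6}\le d_b\le d^{1/2}$.

*Step 1: Rotating good blocks costs little.* Condition on $\Lambda$ and the offset. Let $P$ be the law of $V$. Let $\bar P$ be its law after the columns in each good block are rotated by an independent Haar element of $SO(d_b)$.

Let $L_{ij}$ be the derivative at $\varphi=0$ along the rotation
$$(v_i,v_j)\mapsto(v_i\cos\varphi+v_j\sin\varphi,\ v_j\cos\varphi-v_i\sin\varphi).$$
Direct differentiation gives
$$L_{ij}\log p=-d(\lambda_i-\lambda_j)\Theta_{ij},\qquad L_{ij}^2\log p=-d(\lambda_i-\lambda_j)(\Theta_{jj}-\Theta_{ii}).$$
Put $\phi_i=\mathbb E_P\Theta_{ii}\in[0,1/t_-]$. Integration by parts, as in the Schwinger–Dyson equations (Collins et al., 2009), yields
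$$\mathbb E_P(L_{ij}\log p)^2=-\mathbb E_PL_{ij}^2\log p=d(\lambda_i-\lambda_j)(\phi_j-\phi_i).$$
The left side is nonnegative, so $\phi_i$ is monotone in $\lambda_i$. Its oscillations over the blocks therefore sum to at most $1/t_-$.

For $k\ge3$, the group $SO(k)$ has Ricci curvature $(k-2)/2$ in the metric that makes the $L_{ij}$ orthonormal. By Bakry and Émery (1985), every smooth positive probability density $\psi$ with respect to Haar measure satisfies
$$\int\psi\log\psi\le\frac1{k-2}\sum_{i<j}\int(L_{ij}\log\psi)^2\psi.$$
This inequality tensorizes. Applying it on each orbit of the block rotations and averaging gives
$$\operatorname{KL}(P\|\bar P)\le\sum_{b\text{ good}}\frac{d_b(d_b-1)}{2(d_b-2)}\,d\ell\,\operatorname{osc}_b\phi\le\frac{d^{5/6}}{t_-}.\tag{8}$$

*Step 2: Gaussian comparison.* Let $\varrho_b^2=\sum_{i\in b}w_i^2$. Let $\mathcal C$ consist of $\Lambda$, the offset, the radii $\varrho_b$ of the good blocks, and all $w_i$ outside these blocks. It has the same law under $P$ and $\bar P$.

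Draw independent $\chi_b\ge0$ such that $d_b\chi_b^2$ is chi-squared with $d_b$ degrees of freedom. Obtain $w'$ by multiplying each good block of $w$ by $\chi_b$, and define $\tilde Y'$ using $w'$ in place of $w$. Under $\bar P$, the law $\mathcal N_{\mathcal C}$ of $\tilde Y'$ given $\mathcal C$ is Gaussian with independent coordinates. In a good block, the means are zero and the variances are
$$\hat k_i=\sigma^2+d\lambda_i\varrho_b^2/d_b.$$
Elsewhere, the means are $\sqrt{d\lambda_i}\,w_i$ and the variances are $\hat k_i=\sigma^2$.

Compare $(V,\chi,\tilde Y)$ under $P$ with $(V,\chi,\tilde Y')$ under $\bar P$. The chain rule, data processing and (8) give
$$\mathbb E\operatorname{KL}\big(\operatorname{Law}(\tilde Y\mid\mathcal C)\,\|\,\mathcal N_{\mathcal C}\big)\le\frac{d^{5/6}}{t_-}+\frac{d}{2\sigma^2\delta}\,\mathbb E\sum_{b\text{ good}}\varrho_b^2(\chi_b-1)^2=O(d^{5/6}).$$
The last step uses $\mathbb E(\chi_b-1)^2\le2/d_b$ and $\sum_b\varrho_b^2\le\|\beta\|^2$.

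In a good block, the eigenvalues agree up to a factor $1+O(\ell/\delta)$. Hence
$$\sum_{i\in b}\frac{\sigma^2+d\lambda_iw_i^2}{\hat k_i}=d_b\big(1+O(\ell/\delta)\big),\qquad\hat k_i=\frac{\bar M^d(I_b)}{\rho^d(I_b)}\big(1+O(\ell/\delta)\big).\tag{9}$$
Entropy equals cross-entropy minus relative entropy, so the first identity gives
$$h(\tilde Y\mid\Lambda)\ge h(\tilde Y\mid\mathcal C)=\frac12\,\mathbb E\sum_{i\le N}\log(2\pi e\,\hat k_i)-o(d).\tag{10}$$

*Step 3: Identifying the variances.* For a finite measure $\mu$, let $\mathcal A\mu$ be the function equal to $\mu(I_b)/\ell$ on $I_b$. Put $a_d=\mathcal A\rho^d$ and $b_d=\mathcal A\bar M^d$, and note that $b_d\ge\sigma^2a_d$. Let $\rho'$ be the density of the continuous part of $\rho_s$. Let $C_\eta$ be the Cauchy density of scale $\eta=d^{-3/4}$.

Convolution with $C_\eta$ gives $1/\pi$ times the imaginary part of the Stieltjes transform. Lemma 5(b) and dominated convergence therefore give
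$$\mathbb E\int(\rho'-C_\eta*\rho^d)_+\to0,\qquad\mathbb E\int(k_s\rho'-C_\eta*\bar M^d)_+\to0.$$
The random offset separates two points at distance $x$ with probability at most $\min(1,x/\ell)$. Since $\eta/\ell\to0$, every finite measure $\mu$ satisfies
$$\mathbb E_{\rm offset}\|\mathcal A(C_\eta*\mu)-\mathcal A\mu\|_1\le2\mu(\mathbb R)\int\min(1,|x|/\ell)\,C_\eta(x)\,dx=o(1)\,\mu(\mathbb R).$$
Averaging by $\mathcal A$ does not increase the integral of a positive part, and $\mathcal A\psi\to\psi$ in $L^1$ for every fixed integrable $\psi$. Consequently,
$$\mathbb E\int(\rho'-a_d)_+\to0,\qquad\mathbb E\int(k_s\rho'-b_d)_+\to0.$$

Outside the interval containing zero, $a_d$ has mass at most $\min(N,d)/d$, which tends to $\int\rho'$. Hence $a_d\to\rho'$ and $\min(b_d,k_s\rho')\to k_s\rho'$ in measure, jointly in $\lambda$ and the randomness. Since $d_b=d^{1/3}a_d$ on $I_b$, the indicator of the good intervals converges to one in measure on $B_s\cap(\delta,1/\delta)$. By (9) and Fatou's lemma,
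$$\liminf\frac1d\,\mathbb E\sum_i\log\frac{\hat k_i}{\sigma^2}\ge\liminf\mathbb E\int_{\rm good}a_d\log\frac{b_d}{\sigma^2a_d}\,d\lambda\ge\int_{(\delta,1/\delta)}\log\frac{k_s}{\sigma^2}\,d\rho_s.$$
Insert this in (10), let $\delta\downarrow0$, and recall that $k_s(0)=\sigma^2$. ∎

**Proof of Theorem 2.** For $0\le j<N$, let $\mathcal E_j=R_d(j,N-j-1)$. These numbers are nonincreasing in $j$ and lie in $[\sigma^2,\mathbb Ey^2]$. The chain rule, the Gaussian maximum entropy bound and Proposition 1 give
$$h(Y\mid A)\le\frac12\sum_{j<N}\log(2\pi e\,\mathcal E_j).$$
For $a\in(0,s)$, put $\mathcal E(a)=\mathcal E_{\min(\lfloor ad\rfloor,N-1)}$. Proposition 8 and Lemma 6 imply
$$\liminf\int_0^s\big(\log\mathcal E(a)-\log r(a,s)\big)\,da\ge0.$$
The integrand is bounded, and its positive part tends to zero pointwise by (7). It therefore tends to zero in $L^1$.

Suppose that $\alpha<s$. For every $a>\alpha$, we eventually have $\mathcal E_n\ge\mathcal E(a)$. The $L^1$ convergence and the continuity of $r(\cdot,s)$ give $\liminf R_d(n,m)\ge r(\alpha,s)$.

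If $\alpha=s$, then $R_d(n,m)\ge R_d(n,m+\lfloor\epsilon d\rfloor)\to r(\alpha,\alpha+\epsilon)$, and we let $\epsilon\downarrow0$ using Lemma 6. Together with Appendix B, this proves the theorem. ∎

## Appendix D. Proof of Theorem 3

Fix $\alpha\le s_1<s_2$, put $\Delta=s_2-s_1$, and abbreviate the subscripts $s_1,s_2$ to $1,2$. For $z\in\mathbb C^+\cup B_1$, define $\zeta(z)=z-\Delta/g_1(z)$. Uniqueness in (1) gives
$$\operatorname{Im}\zeta=\operatorname{Im}z+\frac{\Delta\operatorname{Im}g_1(z)}{|g_1(z)|^2}>0,\qquad g_2(\zeta(z))=g_1(z).\tag{11}$$
This is an instance of free subordination (Biane, 1998).

**Lemma 9 (Comparing Two Sample Sizes).** *Let $\tau\ge0$ and $j>0$ satisfy $\int(k_2+\tau+\Delta/j)^{-1}d\rho_2=j$. Then*
$$\int\frac{d\rho_1}{k_1+\tau}\le j,$$
*and equality implies that $G$ is a multiple of $H$.*

**Proof.** We construct a measure of mass $j$ that dominates $\rho_1/(k_1+\tau)$. Put $c=\Delta/j$ and $f=1/(k_2+\tau+c)$, so that $\int f\,d\rho_2=j$. For $z\in\mathbb C^+\cup B_1$, write
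$$u(x)=\frac1{x-\zeta(z)},\qquad g=g_1(z)=\int u\,d\rho_2,\qquad\varphi=\int fu\,d\rho_2,\qquad\Xi(z)=\frac{g\varphi}{g-c\varphi}.$$
The denominator is the Stieltjes transform at $\zeta$ of the positive measure $(1-cf)\rho_2$, which has mass $s_1$. In particular, it is nonzero. Since $\rho_2$ is not a point mass,
$$W=\int f|u-\varphi/j|^2\,d\rho_2=\int f|u|^2\,d\rho_2-\frac{|\varphi|^2}j>0.$$
Using $\operatorname{Im}\varphi=\operatorname{Im}\zeta\int f|u|^2d\rho_2$ and (11), we obtain
$$\operatorname{Im}\Xi=\frac{|g|^2\operatorname{Im}\varphi-c|\varphi|^2\operatorname{Im}g}{|g-c\varphi|^2}\ge\frac{\Delta W\operatorname{Im}g}{|g-c\varphi|^2}>0.\tag{12}$$
The first inequality is an equality for $z\in B_1$.

As $z\to i\infty$, we have $\zeta\sim zs_2/s_1$ and $\Xi\sim-s_2j/(s_1\zeta)\sim-j/z$. Thus $\Xi$ is the Stieltjes transform of a positive measure $\nu$ of mass $j$. Its density on $B_1$ is $\operatorname{Im}\Xi/\pi$.

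*The continuous part.* Let $z=\lambda\in B_1$. Then (11) gives $\int|u|^2d\rho_2=\operatorname{Im}g/\operatorname{Im}\zeta=|g|^2/\Delta$. Also $F(g)=\int u\,dM_2$ by Lemma 5(a), so
$$k_1(\lambda)=\frac{\operatorname{Im}F(g)}{\operatorname{Im}g}=\frac\Delta{|g|^2}\int|u|^2\,dM_2.$$
Substituting $M_2=(1/f-\tau-c)\rho_2+M_2^\perp$ and completing the square gives
$$k_1(\lambda)+\tau=\frac\Delta{|g|^2}\left[\int\frac{|u-gf/j|^2}f\,d\rho_2+\int|u|^2\,dM_2^\perp\right].\tag{13}$$
Furthermore,
$$\int(u-gf/j)\,\overline{(u-\varphi/j)}\,d\rho_2=\frac{|g|^2}\Delta-\frac{g\bar\varphi}j=\frac g\Delta\,\overline{(g-c\varphi)}.$$
By Cauchy–Schwarz, the first integral in (13) is at least $|g|^2|g-c\varphi|^2/(\Delta^2W)$. With (12), this yields
$$k_1(\lambda)+\tau\ge\frac{|g-c\varphi|^2}{\Delta W}=\frac{\operatorname{Im}g}{\operatorname{Im}\Xi}.\tag{14}$$
Hence $\rho_1/(k_1+\tau)\le\nu$ on $B_1$.

*The atom.* Suppose that $s_1>1$, and let $z=i\eta\to0$. Then $g\sim-(s_1-1)/z$ and $\zeta\sim z(s_2-1)/(s_1-1)$. It follows that $\varphi\sim-f(0)(s_2-1)/\zeta\sim f(0)g$, and so $\Xi\sim g/(\sigma^2+\tau)$. Thus $\nu(\{0\})=\rho_1(\{0\})/(k_1(0)+\tau)$. This proves the inequality.

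*Equality.* If equality holds, then (14) is an equality for some $\lambda\in B_1$. This forces $M_2^\perp=0$ and equality in Cauchy–Schwarz. The latter means that, for some $\gamma\in\mathbb C$,
$$u/f-g/j=\gamma(u-\varphi/j)\qquad\rho_2\text{-almost everywhere}.$$
Multiplying by $x-\zeta$ shows that $1/f$ is affine in $x$. Therefore $M_2=(a+bx)\rho_2$ for some real $a,b$.

Taking Stieltjes transforms gives $F(g_2(z))=ag_2(z)+b(s_2+zg_2(z))$. By (1), this says
$$\sigma^2+\int\frac t{1+tg}\,G(dt)=a+b\int\frac t{1+tg}\,H(dt)$$
for $g$ in the open set $g_2(\mathbb C^+)$, and hence for all $g\in\mathbb C^+$. Letting $g\to\infty$ gives $a=\sigma^2$. Uniqueness of Stieltjes transforms then gives $G=bH$. ∎

**Proof of Theorem 3.** With $j=\alpha/r$, equation (3) reads
$$\int\frac{d\rho_s}{k_s+(s-\alpha)/j}=j.\tag{15}$$
Suppose that $G$ is not a multiple of $H$. Apply Lemma 9 with $j=\alpha/r(\alpha,s_2)$ and $\tau=(s_1-\alpha)/j$. It shows that the left side of (3), at $s=s_1$ and $r=r(\alpha,s_2)$, is strictly less than one. That side increases in $r$, so $r(\alpha,s_2)<r(\alpha,s_1)$.

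Now suppose that $G=bH$. By (1), $F(g_s)=\sigma^2g_s+b(s+zg_s)$, so $k_s(\lambda)=\sigma^2+b\lambda$. The case $b=0$ is immediate. For $b>0$, put $z_0=-\sigma^2/b$ and $j=g_\alpha(z_0)/b>0$. The identity in (11) extends by continuity to negative $z$, and gives
$$bj=g_s\Big(z_0-\frac{s-\alpha}{bj}\Big)=b\int\frac{\rho_s(d\lambda)}{\sigma^2+b\lambda+(s-\alpha)/j}.$$
The same $j$ therefore solves (15) for every $s$. ∎

## Appendix E. Proofs for Section 5

**Proof of Theorem 4.** Concentration on the sphere lets us replace quadratic forms in the parameter vectors by their means and discard cross terms, almost surely. In the causal model, this gives $G=\|\beta_0\|^2H$.

Under dense confounding, Gaussian conditioning (Vankadara et al., 2022, Section 2) gives
$$\beta=\beta_0+\Psi^{-1}L\omega,\qquad\sigma^2=\operatorname{Var}\varepsilon_0+\|\omega\|^2-\omega^TL^T\Psi^{-1}L\omega.$$
Thus $\sigma^2\to\operatorname{Var}\varepsilon_0+(1-\kappa)\|\omega\|^2$, and
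$$G(dt)=\big(\|\beta_0\|^2+\kappa\|\omega\|^2/t\big)H(dt).$$
This is a multiple of $H$ exactly when $H$ is a point mass.

Under scalar confounding,
$$\Sigma=\Psi+aa^T,\qquad\beta=\beta_0+c\Sigma^{-1}a,\qquad\sigma^2=\operatorname{Var}\varepsilon_0+\frac{c^2}{1+a^T\Psi^{-1}a}.$$
The noise level has a positive limit, and $G=\|\beta_0\|^2H+c^2t^{-2}G_a$, where $G_a$ is the limiting spectral measure of $a$ with respect to $\Sigma$. Let $\psi$ be the Stieltjes transform of $H$ and let $\mu=\int t\,dH$. By Sherman–Morrison, $G_a$ has transform $\theta\psi/(1+\theta\psi)$. Orientation is generic exactly when $G_a=bt^2H$ for some $b>0$, that is, when
$$b(\mu+z+z^2\psi)=\frac{\theta\psi}{1+\theta\psi}.\tag{16}$$

*Necessity.* Setting $z=0$ in (16) gives $b\mu<1$. Rescaling $x$ preserves generic orientation, and multiplies $\theta$, $1/b-\mu$ and the spectrum by a common factor. We may therefore assume that $\theta(1/b-\mu)=1$. Equation (16) becomes
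$$\theta z^2\psi^2+(z^2+\theta z-1)\psi+z+\mu=0.\tag{17}$$
The function $S=2\theta z^2\psi+z^2+\theta z-1$ is analytic off the support of $H$, and
$$S^2=(z^2-x_+z+1)(z^2-x_-z+1),\qquad x_\pm=\theta\pm2\sqrt{1+\theta\mu}.$$
Since $x_+>2$, the first factor has two positive roots. If $x_-<2$ and $x_-\ne-2$, the second factor has a simple root outside $[0,\infty)$. This contradicts the analyticity of $S$.

If $x_-\ge2$, the four roots satisfy $0<z_1<z_2\le z_3<z_4$. The boundary values of $\operatorname{Im}S$ then have opposite signs on $(z_1,z_2)$ and $(z_3,z_4)$. This contradicts $\operatorname{Im}S(t)=2\theta t^2\operatorname{Im}\psi(t)\ge0$.

Hence $x_-=-2$ and $x_+=2+2\theta$, which gives
$$\psi(z)=\frac{(z+1)\sqrt{(z-1)^2-2\theta z}-z^2-\theta z+1}{2\theta z^2},\tag{18}$$
with the root asymptotic to $z$ at infinity. Stieltjes inversion yields $H=H_\theta$. Undoing the rescaling gives the stated family.

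*Sufficiency.* The numerator in (18) vanishes to second order at zero, and $\psi\sim-1/z$ at infinity. Thus (18) is the Stieltjes transform of the probability measure $H_\theta$. It satisfies (17) with $\mu=1+\theta/4$, and expanding (17) at infinity shows that this is its mean. So (16) holds with $1/b=\mu+1/\theta$. Theorem 3 now gives all three claims. ∎

**Derivation of (4).** Here $H=\delta_1$, $G=\theta(1+\theta)^{-2}\delta_{1+\theta}$ and $\sigma^2=1/(1+\theta)$. On $B_s$, equation (1) gives $|g_s|^2=s/\lambda$ and $2\operatorname{Re}g_s=-(\lambda+s-1)/\lambda$. By (2),
$$\frac1{k_s(\lambda)}=1+\theta-\frac{\theta\lambda}{1+s\theta}.$$
For $s=\alpha$, equation (4) follows from $\int\lambda\,d\rho_s=s$. For $s>\alpha$, equation (3) is equivalent to $\int(\alpha+(s-\alpha)r/k_s)^{-1}d\rho_s=1$. This says that $g_s(z)=-v$, where
$$v=\frac{(s-\alpha)r\theta}{1+s\theta},\qquad z=\frac{\alpha+(s-\alpha)r(1+\theta)}v.$$
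Substituting these values in (1) gives (4). ∎
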